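# Learning the Spectrum of an Autonomous Linear System From Multiple Trajectories: Minimax Rates In and Out of Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a partially observed autonomous linear system of order $n$ can be learned from $N$ output trajectories, when nothing is assumed about stability, observability or conditioning. The error is a Bhattacharyya divergence between the true and learned power spectra, for which the parametric rate would be $1/(NT)$. For trajectories of length $T>3n$ with arbitrary initial states, the minimax rate is $n^2/(TN^{1/(6n)})$. For trajectories that start in steady state, it is $n^2/(TN^{1/(4n)})$. Both exponents are exact for every $n$. After a polynomial burn-in, the bounds match up to a universal constant whenever the output dimension and $\log T$ are at most $2^n$. Thus accuracy $\epsilon$ takes polynomially many trajectories if $T$ is a large multiple of $n^2/\epsilon$, and exponentially many if it is a small multiple. For unequal lengths, the effective sample size is the $\ell^{6n}$ norm of the lengths (the $\ell^{4n}$ norm in steady state).

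## I. Introduction

An autonomous system cannot be probed with inputs, and is often observed only through short records that begin out of equilibrium. A model fitted to these records is still expected to describe long-run behavior. This raises two questions: how far can more records compensate for their shortness, and what is lost by never observing the steady state?

Tsiamis and Pappas [2] analyzed subspace identification from one long trajectory whose Kalman filter is in steady state. Xin, Chiu and Sundaram [1] removed the steady-state assumption by using $N$ short trajectories, and obtained parameter error $\mathcal O(1/\sqrt N)$ for zero-mean initial states. Their guarantee requires rank conditions, and its constants depend on the system. They left open how trajectory length affects the error of the learned model, and how to use trajectories of varying lengths.

Later work has also given system-dependent guarantees. The paper [3] bounds the parameter and pole errors of the subspace method under a steady-state assumption, with constants that can be super-polynomial in the order. The papers [4], [5] show that all $NT$ samples count for fully observed systems, and for regular parametric models near a fixed parameter. The paper [7] proves exponential decay of finite-window prediction risk at a system-dependent rate. On the negative side, parameter recovery can be exponentially hard under weak excitation [6]. Without a bound on the order, finitely many covariances constrain a spectrum only in weak metrics [8]. To our knowledge, no minimax rate was known for learning systems of a given order from short trajectories.

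No uniform guarantee is possible for the system matrices, since a mode can have an arbitrarily small effect on the output. We therefore measure error through the power spectrum, which is invariant under similarity transformations.

### A. Contributions

Let the trajectories have lengths $T_1,\dots,T_N$, and write $\|\mathbf T\|_q=(\sum_iT_i^q)^{1/q}$.

- We construct an estimator with error $n^2/\|\mathbf T\|_{6n}$, up to an explicit factor given in Theorem 1. It covers unstable, nonminimal and multi-output systems with arbitrary initial states. No system-dependent constant appears. Theorem 2 gives a matching lower bound.
- We show that the exponent becomes $4n$ if the Kalman filter or the state starts in steady state. Hence the assumption removed in [1] changes the minimax rate.
- We locate a transition between polynomial and exponential sample complexity at length $T\asymp n^2/\epsilon$. It persists for strictly stable systems.

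The main step is a sharp Hölder inequality between spectra and finite-window covariances (Proposition 3). We borrow several ideas. The estimator follows the pairwise testing principle of $\rho$-estimation [10]. Proposition 1 uses a Christoffel function as a filter, as in [11]. Lemma 2 is in the spirit of the Turán–Halász constructions for exponential sums, where the scale $n^2$ also occurs [12]. Order-dependent minimax exponents are known for finite mixtures [9].

## II. Mathematical notation and terminology

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $*$ for the conjugate transpose, $\rho(M)$ for the spectral radius, and $\chi_M$ for the characteristic polynomial. The relation $a\lesssim b$ means $a\le cb$ for a universal constant $c$. Integrals are over the unit circle with normalized arc length, and $|E|$ is the measure of a set $E$. For a polynomial $p$, $\|p\|_1$ is the sum of the moduli of its coefficients.

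For a proper rational function $V(\zeta)=\sum_{t\ge0}V_t\zeta^{-t}$, let $\mathcal T_T(V)$ be the lower triangular block-Toeplitz matrix with first block column $V_0,\dots,V_{T-1}$. The map $\mathcal T_T$ is multiplicative.

For positive definite $M_1,M_2$ with sum $M_+$, define
$$\Delta(M_1,M_2)=\|M_+^{-1/2}(M_1-M_2)M_+^{-1/2}\|_F .$$
For all matrices $U_1,U_2$,
$$\|U_1(M_1-M_2)U_2^*\|_F\le\Delta(M_1,M_2)\prod_{i=1}^2\|U_iM_+U_i^*\|^{1/2}.\tag{1}$$
If $\Delta(M_1,M_2)\le1/2$, then $M_+\preceq4M_i$, and so
$$\|U_1(M_1-M_2)U_2^*\|_F\le4\Delta(M_1,M_2)\prod_{i=1}^2\|U_iM_iU_i^*\|^{1/2}.\tag{2}$$

## III. Problem formulation

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\tag{3}$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The pairs $(w_k,v_k)$ are i.i.d. $\mathcal N(0,\Omega)$, and $w_k$ may be correlated with $v_k$. Write $\theta=(A,C,\Omega)$. We observe $y^i_0,\dots,y^i_{T_i-1}$ for $i=1,\dots,N$, with independent noise across trajectories.

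**Assumption 1.** The covariance $R$ of $v_k$ is positive definite, $n$ is known, and $T_i>3n$ for all $i$.

Minimality is not assumed, so $n$ need only be an upper bound on the order. We consider three initializations, each with an exponent $q$.

- **(a) Transient, $q=6n$.** The $x_0^i$ are arbitrary unknown vectors. By conditioning, this covers all random initial states independent of the noise, including those of [1].
- **(b) Steady-state filter, $q=4n$.** The system is in innovation form: $w_k=Kv_k$, $\rho(A-KC)\le1$ and $x_0^i=0$. This is the output law obtained when $x_0\sim\mathcal N(0,P)$ and $P$ is the steady-state filter error covariance, as in [2].
- **(c) Stationary, $q=4n$.** We have $\rho(A)<1$, and the $x_0^i$ are drawn independently from the stationary law.

For $|z|=1$, apart from finitely many points, the *spectrum* of $\theta$ is
$$\Phi(z)=G(z)G(z)^*,\qquad G(z)=\begin{bmatrix}C(zI-A)^{-1}&I\end{bmatrix}\Omega^{1/2}.$$
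If $(A,C)$ is detectable, the filtering Riccati equation has a positive semidefinite solution whose gain $K$ satisfies $\rho(A-KC)\le1$ [13]. With $\bar R\succ0$ the corresponding innovation covariance, this gives
$$\Phi=HH^*,\qquad H(z)=\big(I+C(zI-A)^{-1}K\big)\bar R^{1/2}.\tag{4}$$
For general $(A,C)$, we obtain (4) by lifting the gain of the observable quotient. Setting $F=A-KC$, direct computation gives
$$H^{-1}=\bar R^{-1/2}\big(I-C(zI-F)^{-1}K\big),\qquad H^{-1}C(zI-A)^{-1}=\bar R^{-1/2}C(zI-F)^{-1},\tag{5}$$
and $\det\Phi=\det\bar R\,|\chi_F/\chi_A|^2$.

When $\rho(A)\le1$, the spectrum determines the steady-state Kalman predictor, and hence a minimal triple $(A,C,K)$ up to similarity. For unstable systems it does not distinguish a pole from its reflection in the unit circle.

Our loss is
$$d(\Phi_1,\Phi_2)=\int\Big[\log\det\frac{\Phi_1+\Phi_2}{2}-\frac12\log\det\Phi_1-\frac12\log\det\Phi_2\Big].\tag{6}$$
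For strictly stable systems, this is twice the limiting Bhattacharyya distance per sample between the stationary output processes. For $m=1$, the integrand is $\log\cosh(\frac12\log(\Phi_1/\Phi_2))$, which is quadratic in small relative errors. The square root of the integrand is a metric on positive definite matrices [14], so $\sqrt d$ satisfies the triangle inequality.

## IV. Identification technique

Let $\Gamma_T(\theta,\Sigma)$ be the covariance of $(y_0,\dots,y_{T-1})$ when $x_0\sim\mathcal N(0,\Sigma)$. It is positive definite because $R\succ0$. Let $\bar T=\max_iT_i$. The estimator compares candidate systems in pairs, using the empirical second moments of the trajectories.

**Algorithm 1** (Pairwise covariance tests to calculate an estimate $\hat\Phi$ of $\Phi$)

1. Let $I_1,\dots,I_g$ be the nonempty sets of the form $\{i:2^{-l}\bar T<T_i\le2^{1-l}\bar T\}$, $l\ge1$, with the longest trajectories first. Put $N_j=\#I_j$ and $\tau_j=\min_{i\in I_j}T_i$.
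2. For $i\in I_j$, stack the first $\tau_j$ outputs into $Y^i$. Set $\hat\Gamma_j=N_j^{-1}\sum_{i\in I_j}Y^iY^{i*}$.
3. A candidate is a tuple $\vartheta=(\theta,\Sigma_1,\dots,\Sigma_g)$ with $\Sigma_j\succeq0$. In case (b), require innovation form and $\Sigma_j=0$. In case (c), require $\rho(A)<1$ and stationary $\Sigma_j$. Write $\Gamma_j=\Gamma_{\tau_j}(\theta,\Sigma_j)$.
4. For candidates $\vartheta,\vartheta'$, define
$$S_j=(\Gamma_j+\Gamma_j')^{-1}(\Gamma_j'-\Gamma_j)(\Gamma_j+\Gamma_j')^{-1},\qquad\psi(\vartheta,\vartheta')=\sum_jN_j\operatorname{tr}\Big[S_j\Big(\hat\Gamma_j-\frac{\Gamma_j+\Gamma_j'}2\Big)\Big].$$
5. Choose $\hat\vartheta$ for which $\sup_{\vartheta'}\psi(\hat\vartheta,\vartheta')$ is within $1$ of its infimum. Return its spectrum $\hat\Phi$.

**Remark 1.** The selection rule is semialgebraic, so it can be made measurable. We do not claim that it runs in time polynomial in $n$. In case (a), the true candidate has $\Sigma_j=N_j^{-1}\sum_{i\in I_j}x_0^ix_0^{i*}$. In all three cases, the true candidate satisfies $\mathbb E\hat\Gamma_j=\Gamma_j$.

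## V. Main results

We first bound the distance between two spectra by the distance between their window covariances. We then bound the covariance error of Algorithm 1, and finally show that the resulting rate cannot be improved.

For a matrix polynomial $U(\zeta)=\sum_tU_t\zeta^t$ with complex coefficients, write $(Uy)_k=\sum_tU_ty_{k+t}$. We say that $U$ *annihilates* $\theta$ if $U(\zeta)C(\zeta I-A)^{-1}$ is a polynomial. By (5), if $p$ is a scalar polynomial divisible by $\chi_F$, then $U=pH^{-1}$ is an annihilating polynomial of degree at most $\deg p$, and $U\Phi U^*=|p|^2I$.

The first lemma shows that annihilating one side of a cross-covariance is enough to remove the initial state.

**Lemma 1.** Let $U,V$ have degree at most $L$, let $U$ annihilate $\theta$, and let $x_0\sim\mathcal N(0,\Sigma)$. Then $\sigma_j=\mathbb E[(Uy)_k(Vy)_{k+j}^*]$, for $k,k+j\ge0$, depends on neither $k$ nor $\Sigma$. It vanishes for $j<-L$. Moreover, there are matrices $B_1,B_2$ such that $\sigma_{L+1+t}=B_1(A^*)^tB_2$ for $t\ge0$, and
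$$(U\Phi V^*)(z)=\sum_{|j|\le L}\sigma_jz^j+z^{L+1}B_1(I-zA^*)^{-1}B_2.$$
If $V$ also annihilates $\theta$, then $B_2=0$.

*Proof.* Write $(w_s,v_s)=\Omega^{1/2}\xi_s$ with $\xi_s$ standard normal. Let $[\cdot]_a$ denote the coefficient of $\zeta^a$ in the expansion at infinity, and put $B_2^*=\sum_tV_tCA^t$. Iterating (3) gives
$$(Vy)_k=B_2^*A^kx_0+\sum_{s\ge0}[VG]_{s-k}\,\xi_s .$$
Note that $B_2^*=[VC(\zeta I-A)^{-1}]_{-1}$, which vanishes for an annihilator. Applying the same formula to $U$, for which $UG$ is a polynomial of degree at most $L$, we get
$$\sigma_j=\sum_{a=0}^L[UG]_a[VG]_{a-j}^*.$$
This is zero for $j<-L$. For $b<0$, we have $[VG]_b=B_2^*A^{-b-1}B_0$, where $B_0$ consists of the first $n$ rows of $\Omega^{1/2}$. This gives the formula for $\sigma_{L+1+t}$.

For small $\zeta\ne0$, the series $\sum_j\sigma_j\zeta^j$ equals $(UG)(\zeta)\,(VG)(1/\bar\zeta)^*$. Summing its geometric tail gives an identity of rational functions, which we evaluate on the circle. ∎

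Through Proposition 3, fix $T>3n$ and two systems $\theta_1,\theta_2$. Their initial covariances $\Sigma_1,\Sigma_2$ are arbitrary in case (a), and are as prescribed in cases (b) and (c). Define
$$\Gamma_i=\Gamma_T(\theta_i,\Sigma_i),\quad\gamma=\Delta(\Gamma_1,\Gamma_2),\quad\phi(z)=\Delta(\Phi_1(z),\Phi_2(z)),\quad J=\int\min\{1,\phi^2\}.$$
Outside a small set of frequencies, the spectrum is determined at the parametric rate.

**Proposition 1.** There is a set $E$ with $|E|\le16n/T$ such that $\int_{E^c}\phi^2\le8\gamma^2/T$.

*Proof.* If $T\le16n$, take $E$ to be the whole circle. Otherwise let $L_0=\lfloor T/4\rfloor$. Adding independent outputs of the two systems gives a system of order $2n$ with spectrum $\Phi_1+\Phi_2$. Let $H_+,F_+$ be as in (4)–(5) for this system.

The multiples of $\chi_{F_+}$ of degree at most $L_0$ form a space of dimension $L_0+1-2n$. Stack an $L^2$-orthonormal basis of this space into a column, and divide by $\sqrt{L_0+1}$ to obtain $\mathbf p$. Bessel's inequality gives $\|\mathbf p(z)\|\le1$ on the circle, while
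$$\int(1-\|\mathbf p\|^2)=\frac{2n}{L_0+1}.$$
Hence $E=\{\|\mathbf p\|^2<1/2\}$ has measure at most $16n/T$.

The filter $U=\mathbf p\otimes H_+^{-1}$ annihilates both systems. Let $\mathbf U$ map a window of length $T$ to $((Uy)_k)_{0\le k<T-L_0}$. By Lemma 1, the matrices $\mathbf U(\Gamma_1\pm\Gamma_2)\mathbf U^*$ are block-Toeplitz. Their symbols $U(\Phi_1\pm\Phi_2)U^*$ are trigonometric polynomials of degree at most $L_0$.

The symbol with the plus sign is $\mathbf p\mathbf p^*\otimes I\preceq I$. By (1), $\|\mathbf U(\Gamma_1-\Gamma_2)\mathbf U^*\|_F\le\gamma$. The symbol with the minus sign has Frobenius norm $\|\mathbf p\|^2\phi$, and each of its Fourier coefficients occurs in the matrix at least $T-2L_0\ge T/2$ times. Parseval's identity gives $\int\|\mathbf p\|^4\phi^2\le2\gamma^2/T$, which proves the claim. ∎

On $E$, we must extrapolate beyond the window. Set $\ell=\max\{1,\lfloor T/(4n)\rfloor\}$ and $L=n\ell$. Then
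$$\ell\ge\frac T{8n},\qquad T>3L,\qquad\frac{4L+1}{T-3L}\le5n.\tag{7}$$
For an $r\times r$ matrix $M$ with eigenvalues $\beta_1,\dots,\beta_r$, define
$$\Lambda_M(z)=\prod_{a=1}^r5\max\Big\{1,\frac1{\ell|z-\beta_a|}\Big\}.$$

**Lemma 2.** Suppose $|z|=1$ and $z$ is not an eigenvalue of $M$. There is a polynomial $p$ divisible by $\chi_M$ with $\deg p\le r\ell$, $p(z)=1$ and $\|p\|_1\le\Lambda_M(z)$. Consequently, for all $B_1,B_2$,
$$\|B_1(zI-M)^{-1}B_2\|_F\le\Lambda_M(z)\sum_{t=0}^{r\ell-1}\|B_1M^tB_2\|_F.\tag{8}$$

*Proof.* For an eigenvalue $\beta$, put $b=\beta/z$. There is $s\in\{1,\dots,\ell\}$ with $|1-b^s|\ge\frac12\min\{1,\ell|1-b|\}$. Indeed, if $|1-b^s|<1/2$ for every such $s$, then
$$|1-b^\ell|=|1-b|\,\Big|\sum_{s=0}^{\ell-1}b^s\Big|\ge\frac\ell2|1-b|.$$
The polynomial $(\zeta^s-\beta^s)/(z^s-\beta^s)$ vanishes at $\beta$ and equals $1$ at $z$. Its coefficient norm is at most $1+2/|1-b^s|$. Take $p$ to be the product of these polynomials over all eigenvalues.

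Since $p(M)=0$, dividing $p(z)I-p(M)$ by $zI-M$ gives
$$(zI-M)^{-1}=\sum_{t=0}^{r\ell-1}\Big(\sum_{s>t}p_sz^{s-t-1}\Big)M^t.$$
Each coefficient has modulus at most $\|p\|_1$, which proves (8). ∎

The number of factors $\Lambda_M$ in the next bound determines the minimax exponent.

**Proposition 2.** If $\gamma\le1/2$, then for all but finitely many $z$,
$$\phi(z)\lesssim\sqrt n\,\gamma\max_a\Pi_a(z).$$
The maximum has at most nine terms. Each $\Pi_a$ is a product of functions $\Lambda_M$, with $n\times n$ matrices $M$ independent of $z$. There are three factors in case (a), and two in cases (b) and (c).

*Proof.* Let $X=\big(H_1^{-1}(\Phi_1-\Phi_2)H_2^{-*}\big)(z)$. Since $\|(\Phi_1+\Phi_2)^{-1/2}H_i\|\le1$, we have $\phi(z)\le\|X\|_F$. All functions $\Lambda_M$ below are evaluated at $z$.

*Case (a).* Take $p_i$ from Lemma 2 for $F_i$, and let $U_i=p_iH_i^{-1}$. Then $X=(U_1(\Phi_1-\Phi_2)U_2^*)(z)$. Let $\mathbf U_i$ map a window to $((U_iy)_k)_{0\le k<T-L}$. The matrix $\mathbf U_i\Gamma_i\mathbf U_i^*$ is block-Toeplitz with symbol $|p_i|^2I$. Thus (2) gives
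$$\|\mathbf U_1(\Gamma_1-\Gamma_2)\mathbf U_2^*\|_F\le4\gamma\Lambda_{F_1}\Lambda_{F_2}.$$

Apply Lemma 1 to $\theta_1$ with the pair $(U_1,U_2)$. Apply it also to $\theta_2$ with the pair $(U_2,U_1)$, and take adjoints. It follows that the matrix above is block-Toeplitz. Call its lag-$j$ block $X_j$. Each lag $|j|\le2L$ occurs at least $T-3L$ times, so Cauchy–Schwarz and (7) give
$$\sum_{|j|\le2L}\|X_j\|_F\le4\sqrt{5n}\,\gamma\Lambda_{F_1}\Lambda_{F_2}.$$

For $j>L$, only the first system contributes to $X_j$. For $j<-L$, only the second does. Lemma 1 therefore expresses $X$ as $\sum_{|j|\le L}X_jz^j$ plus two resolvent terms. By (8), and since $\Lambda_{A^*}(\bar z)=\Lambda_A(z)$, these two terms have norms at most
$$\Lambda_{A_1}\sum_{j=L+1}^{2L}\|X_j\|_F\quad\text{and}\quad\Lambda_{A_2}\sum_{j=L+1}^{2L}\|X_{-j}\|_F.$$
Hence
$$\|X\|_F\le4\sqrt{5n}\,\gamma\,\Lambda_{F_1}\Lambda_{F_2}\max\{\Lambda_{A_1},\Lambda_{A_2}\}.$$

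*Case (b).* Here $\Gamma_i=\mathcal T_T(H_i)\mathcal T_T(H_i)^*$. By (2), the block-Toeplitz matrix
$$\mathcal T_T(H_1)^{-1}(\Gamma_1-\Gamma_2)\mathcal T_T(H_2)^{-*}=\mathcal T_T(H_2^{-1}H_1)^*-\mathcal T_T(H_1^{-1}H_2)$$
has Frobenius norm at most $4\gamma$. As before, the norms of its blocks at lags $|j|\le2L$ sum to at most $4\sqrt{5n}\,\gamma$.

We also have $X=(H_2^{-1}H_1)(z)^*-(H_1^{-1}H_2)(z)$. The diagonal block above is the difference of the two constant terms, and the other blocks give the Markov parameters of the two functions. The cascade $H_1^{-1}H_2$ has a block triangular state matrix with diagonal blocks $F_1,A_2$. The other cascade has diagonal blocks $F_2,A_1$. Applying (8) with $r=2n$ yields
$$\|X\|_F\le4\sqrt{5n}\,\gamma\max\{\Lambda_{F_1}\Lambda_{A_2},\ \Lambda_{F_2}\Lambda_{A_1}\}.$$

*Case (c)* uses time reversal and is proved in Appendix A. ∎

We can now combine the two frequency ranges.

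**Proposition 3.** For every value of $\gamma$,
$$J\lesssim\frac{\gamma^2+n\gamma^{2/q}}T.$$

*Proof.* By Proposition 1, it suffices to show that $\int_E\min\{1,\phi^2\}\lesssim n\gamma^{2/q}/T$. For $\gamma>1/2$ this follows from the bound on $|E|$, so assume $\gamma\le1/2$.

Put $r=q/2$. Each term in the bound of Proposition 2, including its prefactor, can be written as $\prod_{a=1}^rb_a(z)$, where
$$b_a(z)=\alpha\max\Big\{1,\frac1{\ell|z-\beta_a|}\Big\},\qquad\alpha=5(c\sqrt n\,\gamma)^{1/r}\lesssim\gamma^{2/q}.$$
Let $\bar b$ be the geometric mean of the $b_a$. Convexity of $t\mapsto\log(1+e^{2t})$ gives
$$\min\{1,\bar b^{2r}\}\le\log_2(1+\bar b^2)\le\frac1r\sum_a\log_2(1+b_a^2).$$
Moreover,
$$\log(1+b_a^2)\le\alpha+\log\Big(1+\frac{\alpha^2}{\ell^2|z-\beta_a|^2}\Big).$$
If $\omega\in[-\pi,\pi]$ is the angle between $z$ and $\beta_a$, then $|z-\beta_a|\ge|\omega|/\pi$. Since $\int_{\mathbb R}\log(1+s^2/\omega^2)\,d\omega=2\pi s$, we obtain
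$$\int_E\log(1+b_a^2)\le\alpha|E|+\frac{\pi\alpha}\ell\lesssim\frac{n\alpha}T.$$
Summing over the at most nine terms completes the proof. ∎

It remains to control the statistical error. For $\delta\in(0,1)$, define
$$\kappa=(n+m)^2\log^2(m\bar T/\delta).$$
The following result is proved in Appendix B.

**Proposition 4.** Let $\gamma_j$ be the distance $\Delta$ between the true matrix $\Gamma_j$ and that of the candidate $\hat\vartheta$. With probability at least $1-\delta$, we have $\sum_jN_j\gamma_j^2\lesssim\kappa$.

**Theorem 1 (Upper bound on the spectral error).** There is a universal constant $c_1$ with the following property. Let Assumption 1 hold, and let $\nu$ be the number of trajectories longer than $\bar T/2$. In each of cases (a), (b) and (c), with probability at least $1-\delta$, Algorithm 1 satisfies
$$d(\hat\Phi,\Phi)\le c_1\,\kappa^{1/q}\Big(1+\frac\kappa{n\nu}\Big)\frac{n^2}{\|\mathbf T\|_q},$$
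provided that the right side is at most $n$.

*Proof.* Work on the event of Proposition 4, and define $J$ for the pair $\Phi,\hat\Phi$. Proposition 3 gives $J\tau_j\lesssim\gamma_j^2+n\gamma_j^{2/q}$ for every $j$.

Since $N_1=\nu$, we have $\gamma_1^2\lesssim\kappa/\nu$. Using $x^{1/q}\le1+x/q$, it follows that
$$J\tau_j\le J\tau_1\lesssim n+\kappa/\nu.$$
Use this inequality when $\gamma_j\ge1$, and Proposition 3 directly when $\gamma_j<1$. In both cases,
$$J\tau_j\lesssim(n+\kappa/\nu)\,\gamma_j^{2/q}.$$
Raise to the power $q$, multiply by $N_j$, and sum. Since $\tau_j\ge T_i/2$ for $i\in I_j$, we get
$$J\,\|\mathbf T\|_q\lesssim(n+\kappa/\nu)\,\kappa^{1/q}.$$
For $c_1$ large enough, the proviso implies $J\le1/4$. Lemma 4 in Appendix C then gives $d\lesssim nJ$. ∎

We now turn to lower bounds. The hard systems differ only in a narrow band around $z=1$. For a width $h\in(0,1)$, write $u=(\zeta-1)/h$.

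**Lemma 3.** Let $a\ge n$, and let $V$ be a scalar rational function with $|V|\le(4/|u|)^a$ for all $|u|\ge4$. If $4h\le n/T$, then $\|\mathcal T_T(V)\|_F\le(24hT/n)^a$.

*Proof.* We have $V_0=0$. For $1\le t<T$, integrate $V(\zeta)\zeta^{t-1}$ over the circle $|\zeta-1|=n/T$, which encloses all poles. This gives $|V_t|\le(n/T)e^n(4hT/n)^a$. The Frobenius norm is at most $T\max_t|V_t|$, and $ne^n\le6^a$. ∎

**Theorem 2 (Minimax lower bound).** There is a universal constant $c_2>0$ with the following property. Fix $n,m\ge1$ and lengths $T_i>3n$. In each of cases (a), (b) and (c), and for every estimator, there is a system for which
$$d(\hat\Phi,\Phi)\ge c_2\frac{n^2}{\|\mathbf T\|_q}$$
with probability at least $3/8$. In case (a), this holds even if $x_0^i=0$ is known and $w_k,v_k$ are independent. If in addition the system is required to be strictly stable, the statement holds with the bound
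$$c_2\max\Big\{\frac1{\|\mathbf T\|_{6n}},\ \frac{n^2}{\|\mathbf T\|_{4n}}\Big\}.$$

*Proof.* Appending independent white outputs reduces the problem to $m=1$. For an exponent $s\in\{4n,6n\}$, set $h=n/(200\|\mathbf T\|_s)$. Lemma 3 then applies to all lengths up to $2\bar T$. We construct pairs of systems whose windows of length $T\in\{T_1,\dots,T_N\}$ satisfy
$$\mathrm{KL}\le2(48hT/n)^s.\tag{9}$$
Summing over trajectories gives a total divergence below $1/8$. By Pinsker's inequality, the two data laws are within $1/4$ in total variation. Since $\sqrt d$ satisfies the triangle inequality, every estimator has error at least $d(\Phi_1,\Phi_2)/4$ with probability at least $3/8$ under one of the two systems.

We will use the Gaussian bound
$$\mathrm{KL}\le\tfrac12\|\Gamma_1^{-1/2}(\Gamma_1-\Gamma_2)\Gamma_2^{-1/2}\|_F^2,\tag{10}$$
whose right side is the sum of the two directed divergences. We call a pair *separated* if the ratio of its larger to its smaller spectrum is at least $2^n$ on the arc $|u|\le1/400$. By (6), a separated pair has $d\gtrsim nh\gtrsim n^2/\|\mathbf T\|_s$.

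*Case (a), with $s=6n$.* Pass unit white noise through a strictly proper filter $V_i$ started at rest, and add independent unit measurement noise. Then
$$\Phi_i=1+|V_i|^2,\qquad\Gamma_i=I+\mathcal T_T(V_i)\mathcal T_T(V_i)^*.$$
Choose
$$V_1=u^{-n},\qquad V_2=(u^n+1)^{-1}.$$
On $|u|\le1/4$ we have $\Phi_1\ge16^n$ and $\Phi_2\le3$, so the pair is separated. Lemma 3 applies to $V_1$ and $V_2$ with $a=n$. It applies to $V_1-V_2=V_1V_2$ with $a=2n$. Since
$$\Gamma_1-\Gamma_2=\mathcal T_T(V_1-V_2)\mathcal T_T(V_1)^*+\mathcal T_T(V_2)\mathcal T_T(V_1-V_2)^*,$$
we get $\|\Gamma_1-\Gamma_2\|_F\le2(24hT/n)^{3n}$. As $\Gamma_i\succeq I$, (10) implies (9).

*Strictly stable systems in case (a).* For $s=6n$, take
$$V_1=(1+u)^{-n},\qquad V_2=\big((1+u)^n-\tfrac12\big)^{-1}.$$
All poles are within distance less than $h$ of $1-h$, so both systems are strictly stable. Since $V_2-V_1=V_1V_2/2$, the preceding argument proves (9). On the unit circle, $|V_1|\le1$. On $|u|\le1/(10n)$, we have $|V_2|\ge3/2$. Hence $d\gtrsim h/n\gtrsim1/\|\mathbf T\|_{6n}$.

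For $s=4n$, take $V_1=0$ and $V_2=(3/(1+u))^n$. This pair is separated, and Lemma 3 gives $\|\Gamma_1-\Gamma_2\|_F\le(24hT/n)^{2n}$. Again (9) follows.

*Case (b), with $s=4n$.* Let $f_1$ be the Taylor polynomial of degree $n-1$ of $(1+u)^{-n}$ at $u=0$. Define the polynomial $f_2$ by $(1+u)^nf_1=1+u^nf_2$. As polynomials in $u$, both have degree less than $n$, with $\|f_1\|_1=\binom{2n-1}{n-1}\le4^n$ and $\|f_2\|_1\le8^n$. Set
$$a_1=u^n+32^{-n}f_1,\quad a_2=(1+u)^n+32^{-n}f_2,\quad H_1=\frac{u^n}{a_1},\quad H_2=\frac{(1+u)^n}{a_2}.$$
By pole placement, each $H_i$ has an innovation form of order $n$ with $R=1$. The eigenvalues of $F_1$ equal $1$, and those of $F_2$ equal $1-h$. By construction,
$$H_2/H_1=1+V,\qquad V=\frac{32^{-n}}{u^na_2}.$$
For $|u|\le1/400$, we have $|a_2|\le3^n$ and $|V|\ge4^n$, so the pair is separated. For $|u|\ge4$, we have $|a_2|\ge(3^n-1)(|u|/4)^n\ge(|u|/2)^n$. Thus Lemma 3 applies to $V$ with $a=2n$. Since $\mathcal T_T(V)$ is strictly lower triangular, the divergence of the second window law from the first equals $\frac12\|\mathcal T_T(V)\|_F^2$. This proves (9).

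*Case (c), with $s=4n$.* Let the first system be the stationary moving average with transfer function $(u/\zeta)^n$. Add independent unit white noise to obtain the second. The spectra $|u|^{2n}$ and $1+|u|^{2n}$ are separated. We have $\Gamma_2=\Gamma_1+I$, and $\Gamma_1$ dominates the covariance of the same moving average started at rest. Hence (10) gives
$$\mathrm{KL}\le\tfrac12(\operatorname{tr}\Gamma_1^{-1})^2\le\tfrac12\|\mathcal T_T(\zeta^nu^{-n})\|_F^4.$$
The last matrix is a submatrix of $\mathcal T_{2T}(u^{-n})$, so Lemma 3 proves (9). ∎

**Interpretation of Theorems 1 and 2.**

*Learning rate for equal lengths.* If $T_i=T$ and $N\ge\kappa/n$, both bounds have the form $n^2/(TN^{1/q})$. They differ by a universal constant times $\kappa^{1/q}$. This factor does not depend on $N$, and it is at most $4$ when $m$ and $\log(T/\delta)$ are at most $2^n$.

*The effect of trajectory length.* Fix $\epsilon\le1$ and $\delta<3/8$, and consider case (a) with equal lengths. The least $N$ that guarantees error at most $\epsilon$ satisfies
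$$\Big(\frac{c_2n^2}{\epsilon T}\Big)^{6n}\le N\le\Big\lceil\kappa\max\Big\{1,\frac{2c_1n^2}{\epsilon T}\Big\}^{6n}\Big\rceil.$$
Thus $\lceil\kappa\rceil$ trajectories suffice when $T\ge2c_1n^2/\epsilon$. When $T\le c_2n^2/(2\epsilon)$, at least $2^{6n}$ are needed, and at least $2^{4n}$ are needed even for strictly stable systems.

*The cost of a transient start.* For fixed $n,m,T$, the minimax error decays as $N^{-1/(6n)}$ in case (a), and as $N^{-1/(4n)}$ in cases (b) and (c). The slower exponent already occurs for strictly stable systems started at zero. In the hard pair, the signal has relative size $(hT/n)^n$, and the two systems differ by a further factor of the same size. Since only covariances are informative, the observable difference has size $(hT/n)^{3n}$.

*Varying lengths.* For arbitrary lengths, the two bounds agree up to a factor polynomial in $n$, $m$ and $\log(\bar T/\delta)$. The effective sample size is therefore $\|\mathbf T\|_q$, which can be much smaller than $\sum_iT_i$. In this sense, $N$ transients of length $T$ count as a single trajectory of length $TN^{1/(6n)}$.

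**Remark 2.** These rates are consistent with the fixed-system result of [1], whose parameter rate corresponds to $1/N$ in a quadratic loss. Suppose that the truth and the candidates are restricted to systems for which the eigenvalues of $A$ and $F$ stay a fixed distance from the unit circle. Then the factors in case (a) of Proposition 2 are bounded, and Proposition 4 gives $d=\mathcal O(1/N)$ for fixed $T$. Theorem 2 shows that no algorithm attains that rate uniformly over all systems.

## VI. Conclusion and future work

We obtained minimax rates for learning the spectrum of an autonomous linear system from trajectories of arbitrary lengths greater than $3n$. The rates quantify the exchange between the number and the length of the trajectories, and show that a transient start changes the exponent. It remains open whether a polynomial-time method, such as a regularized subspace algorithm, attains them. We also leave open the rates for $T\le3n$, and the sharp dependence on $n$ of the constant in front of $N^{-1/(6n)}$ for strictly stable systems.

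## Appendix

### A. Proof of Proposition 2 in the stationary case

We first construct filters for one system and omit its index. Since $\rho(A)<1$, we may take $\rho(F)\le1$ in (4).

We use the rational spectral factorization theorem [15]. It states that a real rational spectral density of McMillan degree at most $2n$, with no poles on the circle and nonsingular almost everywhere, has a stable minimum-phase factor of degree at most $n$. Apply it to the time-reversed spectrum $\Phi(1/\zeta)$. This gives $\Phi=\tilde H\tilde H^*$, where $\tilde H(1/\zeta)$ has the form (4) with $n\times n$ matrices satisfying $\rho(\tilde A)<1$ and $\rho(\tilde F)\le1$. Put
$$\Lambda=\max\{\Lambda_A(z),\Lambda_F(z),\Lambda_{\tilde F}(z)\}.$$

The function $\Theta=\tilde H^{-1}H$ is unitary on the circle. Its poles, counted with multiplicity, are among the eigenvalues of $A$ and the reflections in the circle of the eigenvalues of $\tilde F$. Bernstein's inequality for rational functions [16] states the following. If a rational function $f$ satisfies $|f|\le1$ on the circle, then $|f'(\zeta)|$ is at most the larger of two sums of the form $\sum_\beta(1-|\beta|^2)/|\zeta-\beta|^2$. One sum is over the interior poles, and the other is over the reflections of the exterior poles, including infinity.

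Each summand is at most $2/|\zeta-\beta|$. Let $r$ be the distance from $z$ to the eigenvalues of $A$ and $\tilde F$. Apply the inequality to $a^*\Theta b$, for unit vectors $a,b$, on the arc $|\zeta-z|\le r/2$, and use unitarity elsewhere. This gives
$$\|\Theta(\zeta)-\Theta(z)\|\lesssim\min\{1,n|\zeta-z|/r\}.$$
Consequently,
$$\int\frac{\|\Theta(\zeta)-\Theta(z)\|^2}{|\zeta-z|^2}\lesssim\frac nr\le L\Lambda.\tag{11}$$

Let $p$ be the polynomial of Lemma 2 for $F$, multiplied by $\ell^{-1}\sum_{t=0}^{\ell-1}(\zeta/z)^t$. Construct $\tilde p$ in the same way for $\tilde F$, as a polynomial in $1/\zeta$ normalized at $1/z$. Both have degree at most $L'=L+\ell-1$ and equal $1$ at $\zeta=z$. Both have coefficient norm at most $\Lambda$ and $L^2$ norm at most $\Lambda/\sqrt\ell$. Define
$$U=pH^{-1},\qquad\tilde U=\tilde p\,\Theta(z)^*\tilde H^{-1},\qquad W=\frac{U-\tilde U}{1-z/\zeta}.$$
Since $U(z)=\tilde U(z)=H(z)^{-1}$, the function $W$ is a Laurent polynomial, with powers from $1-L'$ to $L'$. We have
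$$WH=\frac{p-\tilde p}{1-z/\zeta}I+\frac{\tilde p-1}{1-z/\zeta}\big(I-\Theta(z)^*\Theta\big)+\frac{I-\Theta(z)^*\Theta}{1-z/\zeta}.$$
The two scalar quotients have at most $4L$ coefficients, each of modulus at most $2\Lambda$. Together with (11), this yields
$$\int\|WH\|^2\lesssim L\Lambda^2,\qquad\int\|UH\|^2\le\frac{\Lambda^2}\ell,\qquad\int\|\tilde UH\|^2\le\frac{\Lambda^2}\ell.\tag{12}$$

Now restore the indices, and let $D=\Phi_1-\Phi_2$. The function $\Psi_+=U_1D\tilde U_2^*$ extends analytically to the closed disc. Indeed, $U_1$ and $\tilde U_2^*$ are polynomials in $\zeta$, while $U_1\Phi_1=p_1H_1^*$ and $\Phi_2\tilde U_2^*=\tilde H_2\Theta_2(z)\tilde p_2^*$ extend analytically by stability. In the same way, $\Psi_-=\tilde U_1DU_2^*$ extends analytically to the closed exterior, including infinity. Both functions equal $X$ at $z$. The mean value property gives
$$\int\frac{\Psi_+-X}{1-z/\zeta}=0,\qquad\int\frac{\Psi_--X}{1-z/\zeta}=\Big(\int\Psi_-\Big)-X.$$
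Subtract these identities and use $\Psi_+-\Psi_-=(U_1-\tilde U_1)D\tilde U_2^*-\tilde U_1D(U_2-\tilde U_2)^*$. We obtain
$$X=\int\tilde U_1DU_2^*+\int W_1D\tilde U_2^*+\int\tilde U_1D\Big(\frac z\zeta W_2\Big)^*.$$
All these filters have powers between $-L'$ and $L'$, and $2L'+1\le T$. By stationarity, each integral has the form $\mathbf V_1(\Gamma_1-\Gamma_2)\mathbf V_2^*$, where $\mathbf V_i$ lists the coefficients of the corresponding filter. Applying (2) and (12), and recalling that $L/\ell=n$, gives $\|X\|_F\lesssim\sqrt n\,\gamma\Lambda_1\Lambda_2$. The product $\Lambda_1\Lambda_2$ is a maximum of nine terms of the required form. ∎

### B. Proof of Proposition 4

Let $\vartheta$ be the true candidate. On tuples $S=(S_1,\dots,S_g)$ of real symmetric matrices, define
$$\|S\|_2^2=\sum_jN_j\|\Gamma_j^{1/2}S_j\Gamma_j^{1/2}\|_F^2,\qquad\|S\|_\infty=\max_j\|\Gamma_j^{1/2}S_j\Gamma_j^{1/2}\|,$$
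and let $Z(S)=\sum_jN_j\operatorname{tr}[S_j(\hat\Gamma_j-\Gamma_j)]$. These tuples form a Euclidean space of dimension $d_0\le gm^2\bar T^2$.

*One test.* For $i\in I_j$, we have $Y^i\sim\mathcal N(\mu^i,\Xi_j)$, where $\Gamma_j=\Xi_j+N_j^{-1}\sum_{i\in I_j}\mu^i\mu^{i*}$. Hence $Z(S)$ is the sum of a centered Gaussian quadratic form and a Gaussian linear form. The matrix of the quadratic form has Frobenius norm at most $\|S\|_2$ and spectral norm at most $\|S\|_\infty$. The linear form has variance
$$4\sum_j\sum_{i\in I_j}\mu^{i*}S_j\Xi_jS_j\mu^i\le4\|S\|_2^2.$$
The Hanson–Wright inequality [17] states that $|\xi^*M\xi-\operatorname{tr}M|\lesssim\sqrt t\|M\|_F+t\|M\|$ with probability at least $1-2e^{-t}$, for standard normal $\xi$. Therefore
$$Z(S)\lesssim\sqrt t\,\|S\|_2+t\|S\|_\infty\tag{13}$$
with probability at least $1-4e^{-t}$.

We also have $\mathbb EZ(S)^2\le6\|S\|_2^2$. Put $\eta=\sqrt{\delta/(12d_0)}$. Summing over an orthonormal basis and using Markov's inequality shows that, with probability at least $1-\delta/2$,
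$$|Z(S)|\le\|S\|_2/\eta\quad\text{for every }S.\tag{14}$$

*All tests.* Consider the nonzero tuples $S(\vartheta,\vartheta')$ from Algorithm 1, as $\vartheta'$ varies. Multiplying by the positive number $\prod_j\det(\Gamma_j+\Gamma_j')^2$ makes their orthonormal coordinates $s_a$ polynomials in $\vartheta'$. These polynomials have degree $\lesssim gm\bar T^2$, and involve $r\lesssim g(n+m)^2$ variables.

Group the normalized tuples $S/\|S\|_2$ according to the signs of the polynomials
$$s_a\quad\text{and}\quad s_a^2-\frac{l^2\eta^2}{d_0}\sum_bs_b^2,\qquad1\le a\le d_0,\quad1\le l\le\sqrt{d_0}/\eta.$$
Each group has diameter at most $\eta$. A family of $M$ real polynomials of degree at most $D$ in $r\ge2$ variables has at most $(50DM)^r$ sign patterns [18, Theorem 6.2.1]. Since $g\lesssim\log\bar T$, the number $M_0$ of groups satisfies $t:=\log(8M_0/\delta)\lesssim\kappa$.

In each group, choose a representative whose norm $\|\cdot\|_\infty$ is at most twice the infimum over that group. With probability at least $1-\delta$, (14) holds and (13) holds for every representative. Moving from a representative to another member of its group changes $Z$ by at most $1$. By homogeneity, (13) then holds for every $S(\vartheta,\vartheta')$, with a larger universal constant.

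*Selection.* Put $\varrho(\vartheta')^2=\sum_jN_j\Delta(\Gamma_j,\Gamma_j')^2$. Since $\Gamma_j\preceq\Gamma_j+\Gamma_j'$, the test $S=S(\vartheta,\vartheta')$ satisfies $\|S\|_2\le\varrho(\vartheta')$ and $\|S\|_\infty\le1$. Thus, for every $\vartheta'$,
$$\psi(\vartheta,\vartheta')=Z(S)-\tfrac12\varrho(\vartheta')^2\le c\kappa-\tfrac14\varrho(\vartheta')^2.$$
The selection rule now gives $\psi(\hat\vartheta,\vartheta)\le c\kappa+1$. Antisymmetry of $\psi$ gives $\psi(\hat\vartheta,\vartheta)\ge\frac14\varrho(\hat\vartheta)^2-c\kappa$. Hence $\varrho(\hat\vartheta)^2\lesssim\kappa$. ∎

### C. Auxiliary result

**Lemma 4.** For two systems of order $n$ with $J\le1/4$, we have $d(\Phi_1,\Phi_2)\lesssim nJ$.

*Proof.* Let $f$ be the integrand in (6). Then $f=-\frac12\sum_a\log(1-t_a^2)$, where the $t_a$ are the eigenvalues of the matrix defining $\phi$. In particular, $f\le\phi^2$ wherever $\phi^2\le1/2$. Therefore $\int\min\{f,1/2\}\le J$. The remainder $f_0=\max\{f-1/2,0\}$ vanishes outside $B=\{\phi^2>1/2\}$, and $|B|\le2J\le1/2$.

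Apply the determinant formula after (5) to $\Phi_1$, $\Phi_2$ and $\Phi_1+\Phi_2$. It shows that $f$ is a constant plus a sum $\sum_a\alpha_a\log|z-\beta_a|$ with $\sum_a|\alpha_a|\le12n$. Each function $\log|z-\beta|$ has universally bounded mean oscillation. Indeed, after reflection we may assume $|\beta|\le1$, and the function is then, up to sign, conjugate to the bounded function $\arg(1-\bar\beta z)$ [19, Chapter VI]. Since $f_0$ is a 1-Lipschitz function of $f$, every arc $I$ satisfies
$$|I|^{-2}\int_I\int_I|f_0(z)-f_0(\zeta)|\lesssim n.\tag{15}$$

Take the maximal dyadic arcs $I$ with $|I\cap B|>|I|/2$. They cover $B$ up to a null set and have total length at most $2|B|$. Since $|B|\le1/2$, each has a parent $I'$, and $f_0$ vanishes on at least half of $I'$. Applying (15) to $I'$ gives $\int_If_0\lesssim n|I|$. Summing over the arcs yields $\int f_0\lesssim n|B|\lesssim nJ$. ∎

## References

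[1] L. Xin, G. Chiu and S. Sundaram, "Learning the dynamics of autonomous linear systems from multiple trajectories," arXiv:2203.12794, 2022.

[2] A. Tsiamis and G. J. Pappas, "Finite sample analysis of stochastic system identification," *IEEE Conference on Decision and Control*, 2019.

[3] S. Sun, W. Hu and X. Wang, "Finite sample analysis of subspace identification for stochastic systems," arXiv:2501.18853, 2025.

[4] S. Tu, R. Frostig and M. Soltanolkotabi, "Learning from many trajectories," arXiv:2203.17193, 2022.

[5] E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni and S. Tu, "Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization," arXiv:2510.06434, 2025.

[6] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," *IEEE Conference on Decision and Control*, 2021.

[7] S. Park and S. Tu, "Short-context prediction in continuous-state dynamical systems," arXiv:2612.21956, 2026.

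[8] J. Karlsson and T. T. Georgiou, "Uncertainty bounds for spectral estimation," arXiv:1201.4469, 2012.

[9] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Annals of Statistics*, vol. 46, 2018.

[10] Y. Baraud, L. Birgé and M. Sart, "A new method for estimation and model selection: $\rho$-estimation," *Inventiones Mathematicae*, vol. 207, 2017.

[11] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, version of June 2026.

[12] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[13] C. E. de Souza, M. R. Gevers and G. C. Goodwin, "Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices," *IEEE Transactions on Automatic Control*, vol. 31, 1986.

[14] S. Sra, "Positive definite matrices and the S-divergence," *Proceedings of the American Mathematical Society*, vol. 144, 2016.

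[15] A. Lindquist and G. Picci, *Linear Stochastic Systems*. Springer, 2015.

[16] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, 1996.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, vol. 18, 2013.

[18] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[19] J. B. Garnett, *Bounded Analytic Functions*. Springer, 2007.
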